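# How far can sparse MIDAS regressions go without factors? A $T^{-2/3}$ barrier for the sparse-group LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyhum and Striaukas add principal components to a sparse-group LASSO MIDAS regression. Under light tails, their in-sample squared error is of order $s\log p/T+1/p$. This paper determines how much of that rate survives when the principal components are left out. We assume strong factors with a non-vanishing coefficient, Gaussian idiosyncratic components independent of the factors and errors, $p$ polynomial in $T$, and sparsity $s\le\sqrt T/\log^4T$. With groups of bounded size, the error is at least of order $(T\log T)^{-1/2}$ in every such model, for all tuning parameters at once. Merging the series into groups *at random* lowers it to $(s\log T)^{1/3}T^{-2/3}+1/p$. Up to logarithms, no fixed partition into equally weighted groups does better in the worst case over the sparse coefficient. For bounded $s$, this barrier holds for every sparse coefficient with norm of order one.

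*Keywords:* factor models, sparse-group LASSO, mixed-frequency data, lower bounds, random grouping

## 1 Introduction

A nowcaster with a large mixed-frequency panel must decide whether to extract factors before running a penalized regression. Beyhum and Striaukas (2023), henceforth BS, argue for doing so. Their estimator, sg-LASSO-FAMIDAS, adds unpenalized principal components to the sg-LASSO-MIDAS regression of Babii, Ghysels and Striaukas (2022). With light tails, bounded groups and no approximation error, their Corollary 1 gives the rate $s\log p/T+1/p$.

Their evidence that the extra step is needed is numerical, and the theoretical answer is not obvious. A factor is close to an average of the regressors, so a regression without factors can reproduce it. The penalty also has two tuning parameters and a free choice of groups, and large groups act somewhat like a ridge penalty. One might therefore hope to improve the result of BS by removing the principal components altogether.

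We show how far this can go in a strong factor model with Gaussian idiosyncratic components. For bounded $s$, $p\ge T$, and sparse and dense signals both of order one, the in-sample errors are as follows, up to logarithms.

| Estimator, optimally tuned | Error |
|---|---|
| No factors, one group per series | $T^{-1/2}$ |
| No factors, best groups of size at most $T^g$, $g\le1/3$ | $T^{-(1+g)/2}$ |
| No factors, best groups of any size | $T^{-2/3}$ |
| Factor-augmented | $T^{-1}$ |

The first three rows are matching upper and lower bounds. The lower bounds hold for each model separately. They allow groups chosen with knowledge of the parameters and tuning chosen with knowledge of the realized error. The upper bounds in the second and third rows are attained by groups drawn at random. Groups with no economic meaning thus improve the estimator by a power of $T$, and no other fixed partition improves that power.

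**Literature review.** Upper bounds for factor-augmented sparse regressions are given by BS, Fan, Lou and Yu (2024) and Babii, Barbaglia, Ghysels and Striaukas (2026). De Mol, Giannone and Reichlin (2008) find that LASSO and principal component forecasts are empirically close. Fan, Ke and Wang (2020) explain why factors harm variable selection by the LASSO.

The closest lower bounds are those of Dalalyan, Hebiri and Lederer (2017) and Zhang, Wainwright and Jordan (2017). They construct special designs on which the LASSO, or some local minimum under a coordinate-separable penalty, has error of order $T^{-1/2}$ for any tuning. Our bounds hold throughout a class of factor designs and cover group penalties, for which $1/2$ turns out to be the wrong exponent. Lecué and Shang (2026) give instance-dependent rates for the LASSO. Bühlmann, Rütimann, van de Geer and Zhang (2013) apply the group LASSO to clusters of correlated variables. To our knowledge, neither the exponent $2/3$ nor the gain from random groups has appeared before. The lava estimator of Chernozhukov, Hansen and Liao (2017) handles sparse plus dense signals with a different penalty and is not covered by our lower bounds.

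Three ingredients of the proofs have precedents. Chetverikov, Liao and Chernozhukov (2021) bound the size of the LASSO's support by its prediction error, using degrees of freedom. Our bound on the group penalty level is a version of the large-signal bias of Bellec (2018). Moving Gaussian mass along the normals of a convex set is a device from the study of Gaussian perimeters (Nazarov, 2003).

**Notation.** Put $\ell=\log T$. For $u,v\in\mathbb R^T$, let $\langle u,v\rangle_T=u^\top v/T$, with norm $\|\cdot\|_T$. We write $\|\cdot\|_0$ for the number of nonzero entries, $\|\cdot\|_\infty$ for the largest absolute entry, and $v_G$ for the subvector indexed by $G$. The projector on the columns of $F$ is $P_F$, and $M_F=I-P_F$. The constants $c,C>0$ depend only on the fixed numbers $M,R,D$ below and may change between lines. "W.h.p." means with probability tending to one as $T\to\infty$.

## 2 Sparse MIDAS regression without factor augmentation

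After MIDAS weighting, the model is
$$
Y=X\beta+F\gamma+\mathcal E,\qquad X=FB^\top+U. \tag{1}
$$
The $T\times p$ matrix $X$ has $D$ columns for each high-frequency series, and the $T\times R$ matrix $F$ holds the latent factors. Both $D$ and $R$ are fixed. Rows of $B$ may vanish, which accommodates a second panel without factor structure. This is the model of BS without intercept, autoregressive lags or approximation error.

Let $\mathcal G$ be a partition of the columns, $G^*$ its largest group size, and $\|\theta\|_{2,1}=\sum_{G\in\mathcal G}\|\theta_G\|_2$. As in BS, all groups have the same weight. The sg-LASSO-MIDAS estimator is
$$
\hat\theta\in\arg\min_\theta\ \tfrac12\|Y-X\theta\|_T^2+\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_{2,1}. \tag{2}
$$
The application in BS uses one group per series, so that $G^*$ is bounded. We use their loss,
$$
L=\|X\hat\theta-X\beta-F\gamma\|_T^2 .
$$
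Let $L^*$ be the infimum of $L$ over all $\lambda_1,\lambda_2\ge0$ and all minimizers in (2). A lower bound on $L^*$ applies to cross-validation and to every other tuning rule.

## 3 Theory

Fix $M\ge1$. The parameters and the partition may vary with $T$.

**Assumption 1.** $\|B\|_\infty\le M$, $B^\top B\succeq (p/M)I_R$, and $1/M\le\|\gamma\|_2\le M$.

**Assumption 2.**

(i) $U$ is centered Gaussian, and the covariance matrix of $\mathrm{vec}(U)$ has eigenvalues in $[1/M,M]$.

(ii) $(F,\mathcal E)$ is independent of $U$. W.h.p., $\|\mathcal E\|_T^2$ and the eigenvalues of $F^\top F/T$ lie in $[1/M,M]$, and $\|F^\top\mathcal E\|_2\le M\sqrt{T\ell}$.

**Assumption 3.** $T^{1/M}\le p\le T^M$ and $\|\beta\|_0\le s$, where $1\le s\le\sqrt T/\ell^4$.

Assumption 1 makes the factors strong and relevant for the outcome. Assumption 2 allows serial and cross-sectional dependence in $U$. The factors and errors need not be Gaussian, and may be dependent over time with polynomial tails. The sparsity restriction is that of BS, $s\sqrt{\log p/T}\to0$, strengthened by a logarithmic factor.

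Some statements also require that the sparse signal be present and that the regression function be of bounded size. For these we use
$$
\mathcal B_s=\{\beta:\ \|\beta\|_0\le s,\ \ 1/M\le\|\beta\|_2\le M,\ \ \|B^\top\beta\|_2\le RM\}.
$$

The main tool says that an accurate fit cannot select many variables. It requires no lower bound on the penalty. Put
$$
\delta=\max\{\ell^{-1},(G^*+\ell)^{-1/2}\}.
$$

**Lemma 3.1.** *Let Assumptions 1–3 hold and let $\mathcal G$ be nonrandom. W.h.p., the following holds for all $\lambda_1,\lambda_2\ge0$ and all minimizers with $L\le T^{-1/3}$.*

*(i) There are $\omega_G\ge0$ with $\sum_G\omega_G\le CTL$ such that $\|\hat\theta_G\|_0\le C\ell(1+T\lambda_2^2+\omega_G)$ for all $G$.*

*(ii) Let $n_0=\min\{G^*,\ell(1+T\lambda_2^2)\}$. If $n_0L\le\ell^{-4}$, at most $C(TL/\delta^2+\ell)$ groups have $\hat\theta_G\ne0$.*

**Theorem 3.1.** *Let Assumptions 1–3 hold and let $\mathcal G$ be any nonrandom partition.*

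*(i) If $G^*\le\sqrt T$, then w.h.p.*
$$
L^*\ge c\Big(\frac{\delta}{\sqrt{G^*T}}+\frac1p\Big).
$$

*(ii) If $\beta\in\mathcal B_s$, then, whatever the group sizes, w.h.p.*
$$
L^*\ge c\Big(\frac{\|\beta\|_{2,1}^{2/3}}{T^{2/3}\,\ell}+\frac1p\Big).
$$

*(iii) There is $\beta\in\mathcal B_s$ for which w.h.p. $L^*\ge c\,(s^{1/3}T^{-2/3}\ell^{-1}+1/p)$.*

To see where $2/3$ comes from, ignore logarithms and let $s$ be bounded. Reproducing a factor with error $L$ takes at least $1/L$ variables. The estimator selects at most $TL$ groups, with about $T\lambda_2^2$ variables in each. It also shrinks the sparse signal, which forces $\lambda_2^2\lesssim L$. Hence $(TL)^2\gtrsim1/L$.

We now show that the bounds are attained. Given an integer $K\ge1$, assign each series, with its $D$ columns, to one of $K$ groups. The assignments are uniform, mutually independent, and independent of the data. The mean group size is $\bar G=p/K$.

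**Theorem 3.2.** *Let Assumptions 1–3 hold, with $\bar G\ge\ell^3$ and $s\bar G\ell=o(T)$. Use the random partition with $\lambda_1=0$ and $\lambda_2=C_0\sqrt{\bar G/T}$, for a large enough constant $C_0=C_0(M,R,D)$. W.h.p., $G^*\le2\bar G$ and, simultaneously for all $s$-sparse $\beta$,*
$$
L\le C\Big(\frac{s\bar G}{T}+\sqrt{\frac{\ell}{\bar GT}}+\frac1p\Big).
$$
*In particular, $K=\max\{1,\lfloor p\,(s^2/(T\ell))^{1/3}\rfloor\}$ gives*
$$
L\le C\big\{(s\ell)^{1/3}T^{-2/3}+1/p\big\}.
$$

The usual slow-rate argument misses this gain. It charges the full penalty of a dense vector that reproduces $F\gamma$, and that charge is of order $T^{-1/2}$ for every $\bar G$. Our proof compares $\hat\theta$ with a dense vector tilted toward the realized noise. Only the imbalance between groups is then charged, and random groups are nearly balanced.

**Corollary 1.** *Let Assumptions 1–3 hold with $p=T^{\pi+o(1)}$ and $s=T^{\sigma+o(1)}$, where $\sigma<1/2$. For $g\ge0$, put*
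$$
r=\min\Big\{\pi,\ \frac{1+g}2,\ \frac{2-\sigma}3\Big\}.
$$
*For every nonrandom partition with $G^*\le T^{g+o(1)}$, some $\beta\in\mathcal B_s$ has $L^*\ge T^{-r-o(1)}$ w.h.p. If $\sigma=0$, every $\beta\in\mathcal B_s$ does. Conversely, a suitably tuned random partition has, w.h.p., $G^*\le T^{g+o(1)}$ and $L\le T^{-r+o(1)}$ for all $s$-sparse $\beta$.*

The last result supplies the benchmarks. Parts (i) and (ii) are known rates, verified here so that all comparisons use the same assumptions. Part (iii) shows that the logarithmic gap between part (ii) and Theorem 3.1(i) cannot be closed.

**Proposition 3.1.** *Let Assumptions 1–3 hold. In (i) and (ii), take $\lambda_2=0$ and $\lambda_1=C_0\sqrt{\ell/T}$ with $C_0$ large enough.*

*(i) If $s=o(p)$ and the first $R$ principal components are added to (2) without penalty, the loss is at most $C(s\ell/T+1/p)$ w.h.p.*

*(ii) Without them, $L\le C(\sqrt{\ell/T}+1/p)$ w.h.p.*

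*(iii) For $M$ large, $D=R=1$ and singleton groups, there is a model with $p\asymp T$ and $L^*=O_P((T\ell)^{-1/2})$. There is another with $p\asymp T$ and $L^*\ge c\sqrt{\ell/T}$ w.h.p.*

The factor-augmented rate has exponent $\min\{\pi,1-\sigma\}$, which equals $r$ only when $r=\pi$. With one group per series, this exponent is therefore attainable without factors if and only if $\pi\le1/2$. With the best groups, the condition becomes $\pi\le(2-\sigma)/3$.

## 4 Conclusion

In large panels, neither tuning nor a fixed regrouping can replace the principal component step of BS. Under Assumptions 1–3, the best worst-case rate without it is $s^{1/3}T^{-2/3}+1/p$ up to logarithms, and random groups attain it.

The upper and lower bounds differ by a factor of at most order $\ell^{4/3}$, and the optimal group size depends on $s$. The lower bounds concern in-sample loss and use the Gaussianity of $U$. They do not cover unequal group weights, overlapping groups, or groups estimated from the same sample.

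## Appendix A Proofs

Sections A.1–A.5 prove the results of Section 3. They use the auxiliary lemmas of Section A.6 and the standard facts of Section A.7. Throughout, we condition on $(F,\mathcal E)$ in the event of Assumption 2(ii), take $T$ large, and write
$$
\xi=U^\top\mathcal E/T,\qquad e=X\hat\theta-X\beta-F\gamma,\qquad v=B(B^\top B)^{-1}\gamma .
$$
Then $B^\top v=\gamma$ and $\|v\|_2^2\asymp1/p$. The vector $\sqrt T\xi$ is centered Gaussian, with covariance eigenvalues in $[M^{-2},M^2]$. The integer $q\asymp T/\ell$ is defined in Lemma A.1.

### A.1 Proof of Theorem 3.1

Fix $\bar L\in[\ell/T,T^{-1/2}]$ and suppose that some minimizer has $L\le\bar L$. Put $d=\hat\theta-\beta$ and $k=\|d\|_0$, so that $e=Ud+F(B^\top d-\gamma)$.

*Step 1: many variables are needed.* If $k\le q$, Lemma A.1(i) gives
$$
1/M\le\|B^\top d-\gamma\|_2+C\sqrt k\,\|d\|_2\le C\sqrt{(k+1)L}. \tag{3}
$$
If $k>q$, then $k\bar L\ge q\ell/T\ge c$. In both cases,
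$$
(k+1)\bar L\ge c. \tag{4}
$$

*Step 2: the group penalty is small.* Let $\beta\in\mathcal B_s$ and $\varkappa=\|\beta\|_{2,1}\in[1/M,M\sqrt s]$. We claim that
$$
\lambda_2^2\le C\bar L/\varkappa^2. \tag{5}
$$
We may assume $\lambda_2^2\ge\bar L/\varkappa^2$. The vector $m=U\beta+F(B^\top\beta+\gamma)$ satisfies $\|m\|_T\le C$ and $|\langle\mathcal E,m\rangle_T|\le C\sqrt{\ell/T}$ w.h.p. Multiplying the first-order condition of (2) by $\hat\theta$ gives
$$
\lambda_2\|\hat\theta\|_{2,1}\le\langle\mathcal E-e,m+e\rangle_T\le C\sqrt{\bar L}. \tag{6}
$$
By Lemma 3.1(i), each group has at most $C\ell T(\lambda_2^2+\bar L)\le C\ell T\varkappa^2\lambda_2^2$ nonzero coefficients. Cauchy–Schwarz and (6) then give $\|\hat\theta\|_1\le C\varkappa\sqrt{\ell T\bar L}$. Since $\|\beta\|_1\le M\sqrt s$, Lemma A.1(ii) yields
$$
\sqrt s\,\|d\|_2\le C\varkappa\big(\ell\sqrt{s\bar L}+s\sqrt{\ell/T}\big)=o(\varkappa),
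$$
where we used $s\bar L\le\ell^{-4}$. Hence $\|\hat\theta\|_{2,1}\ge\varkappa-\sqrt s\|d\|_2\ge\varkappa/2$, and (6) gives (5).

*Step 3: counting.* We contradict (4) for three choices of $\bar L$. Below, $\epsilon>0$ is a small constant on which $c$ and $C$ do not depend.

For (i), take $\bar L=\epsilon\delta/\sqrt{G^*T}$. Then $G^*\bar L\le T^{-1/4}$, so Lemma 3.1(ii) gives $k\le s+CG^*(T\bar L/\delta^2+\ell)$. Thus $(k+1)\bar L\le C\epsilon^2+o(1)$.

For (ii), take $\bar L=\epsilon(\varkappa/T)^{2/3}/\ell$. Assumption 3 gives $\bar L\le CT^{-1/2}\ell^{-7/3}$ and $T\bar L/\varkappa^2\to\infty$. By (5),
$$
n_0\le\ell(1+T\lambda_2^2)\le C\ell T\bar L/\varkappa^2,
$$
so $n_0\bar L\le CT^{-1/3}$. The two parts of Lemma 3.1 now give
$$
k\le s+C(\ell^2T\bar L)(\ell T\bar L/\varkappa^2)+C\ell T\bar L .
$$
Thus $(k+1)\bar L\le C\epsilon^3+o(1)$.

For (iii), let $J=\min\{s,|\mathcal G|\}$. Choose one coordinate in each of $J$ groups and give it the coefficient $\pm J^{-1/2}$. The average of $\|B^\top\beta\|_2^2$ over the signs is at most $RM^2$, so some choice has $\beta\in\mathcal B_s$, with $\varkappa^2=J$. If $J=s$, apply (ii). Otherwise take $\bar L=s^{1/3}T^{-2/3}/\ell$. Summing Lemma 3.1(i) over all $J$ groups and using (5) gives $k\le C\ell(s+T\bar L)$. Thus $(k+1)\bar L=o(1)$.

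In each case $L^*\ge\bar L$ w.h.p. It remains to add the term $1/p$. If $p\le q$, then (3) holds for every $d$ and gives $L^*\ge c/p$. If $p>q$, then $1/p\le C\ell/T\le C\bar L$. ∎

### A.2 Proof of Theorem 3.2

Write $\lambda=\lambda_2$ and condition also on $U$ in the event of Lemma A.1. Suppose that $x\in\mathbb R^p$ does not depend on the partition, and that $\|x\|_\infty\le C\sqrt{\ell/T}$ and $\|x\|_4^4\le Cp/T^2$. Each $\|x_G\|_2^2$ is a sum of independent terms bounded by $C\ell/T$, whose second moments add to at most $C\bar G/T^2$. Bernstein's inequality, a union bound and $\bar G\ge\ell^3$ give, w.h.p.,
$$
\max_G\|x_G\|_2^2\le\|x\|_2^2/K+C\sqrt{\bar G\ell}/T. \tag{7}
$$
Taking all entries of $x$ equal to $T^{-1/2}$ gives $G^*\le2\bar G$. Taking $x=\xi$ gives $\max_G\|\xi_G\|_2\le\lambda/2$ when $C_0$ is large.

Let $\epsilon=C_3\sqrt{\ell/\bar G}$, with $C_3$ chosen below. For large $T$ we have $\epsilon\le1$. Define
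$$
z=(I-P_B)\xi+\tau v,\qquad w=z/\tau,
$$
where $\tau>0$ solves $\|z\|_2^2=K\lambda^2/(1+\epsilon)^2$. The two terms of $z$ are orthogonal, $\|\xi\|_2^2\le Cp/T$, and $K\lambda^2=C_0^2p/T$. So for large $C_0$ the solution exists, and $\tau\asymp p/\sqrt T$ uniformly in $\epsilon\le1$.

We have $\xi=z+B\nu$, where
$$
\nu=(B^\top B)^{-1}(B^\top\xi-\tau\gamma),\qquad\|\nu\|_2\le C/\sqrt T.
$$
Hence (7) applies to $z$, with a constant free of $C_3$. For $C_3$ large,
$$
\max_G\|z_G\|_2^2\le\lambda^2\big\{(1+\epsilon)^{-2}+C\sqrt{\ell/\bar G}\big\}\le\lambda^2 .
$$
Moreover, $B^\top w=\gamma$, $\|w\|_2^2\le C/p$, $\|w\|_1\le C$, and $z^\top w=\|z\|_2^2/\tau\le C/\sqrt T$. By Cauchy–Schwarz,
$$
\lambda\|w\|_{2,1}\le\lambda\sqrt K\,\|z\|_2/\tau=(1+\epsilon)\,z^\top w .
$$
Therefore $\lambda\|w\|_{2,1}-z^\top w\le C\sqrt{\ell/(\bar GT)}$. Lemma A.3 with $w'=0$ proves the first bound. None of the events used involves $\beta$.

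For the second bound, let $G_0=(T\ell/s^2)^{1/3}$. Assumption 3 gives $G_0\ge\ell^3$ and $sG_0\ell=o(T)$. If $p\ge G_0$, then $\bar G\in[G_0,2G_0]$ and we substitute. Otherwise $\bar G=p<G_0$, and we use $\sqrt{\ell/(pT)}\le1/p+\ell/T$. ∎

### A.3 Proof of Corollary 1

For the lower bound, use Theorem 3.1(iii), or (ii) when $\sigma=0$. If $g<1/2$, use (i) as well. If $g\ge1/2$, the term $(1+g)/2$ does not affect $r$.

For the upper bound, let $g'=\min\{g,(1-2\sigma)/3,\pi\}$. Apply Theorem 3.2 with $\bar G=T^{g'+o(1)}\in[\ell^3,p]$. The three resulting exponents are $1-\sigma-g'$, $(1+g')/2$ and $\pi$, and each is at least $r$. ∎

### A.4 Proof of Lemma 3.1

For $a\ge0$ and a vector $x$, define
$$
\psi_a(x)=\max_{\|u\|_2=1}\{u^\top x-a\|u\|_1\},\qquad n_a(x)=\#\{j:|x_j|>a\}.
$$
If $n_a(x)\ge1$, then $\psi_a(x)=\|(|x|-a)_+\|_2$. Otherwise $\psi_a(x)=\|x\|_\infty-a$. In both cases some maximizer has at most $\max\{n_a(x),1\}$ nonzero entries.

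*Step 1: the first-order conditions.* Put
$$
S=MX^\top(Y-X\hat\theta)/\sqrt T,\qquad a^0=M\sqrt T\lambda_1,\qquad b^0=M\sqrt T\lambda_2 .
$$
The first-order conditions of (2) imply
$$
\psi_{a^0}(S_G)\le b^0\ \text{ with equality if }\hat\theta_G\ne0,\qquad |S_j|\ge a^0\ \text{ if }\hat\theta_j\ne0. \tag{8}
$$
By (1), $S=M\sqrt T\xi+B\mu^0-h$, where $\mu^0=MF^\top(\mathcal E-e)/\sqrt T$ and $h=MU^\top e/\sqrt T$. Let $h'$ retain the $q$ largest entries of $h$ in absolute value. Lemma A.1(i) gives
$$
\|h'\|_2^2\le CTL,\qquad\|h-h'\|_\infty^2\le CTL/q\le C\ell L. \tag{9}
$$
We may assume $\hat\theta\ne0$. Then $\|\mu^0\|_2$ and $\|S\|_\infty$ are at most $C\sqrt T$, and (8) gives $a^0,b^0\le C\sqrt{pT}$.

*Step 2: two counting inequalities.* Take a grid of mesh $1/(pT)$ for $(\mu,a,b)\in[-pT,pT]^R\times[0,pT]^2$. It has polynomially many points. At each point, put $\zeta=M\sqrt T\xi+B\mu$. In distribution, $\zeta$ is a standard Gaussian vector plus an independent vector. Conditionally on the latter, its coordinates are independent normals with unit variance.

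Consider two families of events $(A_i)$ and $(A_i')$, each consisting of independent events, with $\sum_i P(A_i)\le C\sum_i P(A_i')+1$. Bernstein's inequality gives $\sum_i 1_{A_i}\le C'(\sum_i1_{A_i'}+\ell)$, except with a probability that is any prescribed negative power of $T$.

Let $\delta_1=(1+\ell)^{-1/2}$. This observation and Lemma A.2(i) in dimension one show that w.h.p., for all grid points and groups,
$$
N_G:=\#\{j\in G:|\zeta_j|\ge a-\delta_1\}\le C\big(\#\{j\in G:|\zeta_j|\ge a+\delta_1\}+\ell\big). \tag{10}
$$
Applying Lemma A.2 to whole groups shows likewise that, for any fixed $C_1$, w.h.p. at all grid points,
$$
\#\{G:\psi_a(\zeta_G)\ge b-\delta,\ n_a(\zeta_G)\le C_1\ell(1+b^2)\}\le C\big(\#\{G:\psi_a(\zeta_G)\ge b+\delta\}+\ell\big). \tag{11}
$$

Now let $(\mu,a,b)$ be the grid point nearest to $(\mu^0,a^0,b^0)$. By (9), $\zeta=S+h'+h''$, where
$$
\eta:=\|h''\|_\infty+|a-a^0|+|b-b^0|\le C\sqrt{\ell L}+C/(pT)=o(\delta_1).
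$$

*Step 3: proof of (i).* If $|\zeta_j|\ge a+\delta_1$, then $|S_j+h_j'|\ge a^0+\delta_1/2$. By (8),
$$
\|(|S_G+h_G'|-a^0)_+\|_2\le b^0+\|h'_G\|_2 .
$$
So $G$ contains at most $4(b^0+\|h_G'\|_2)^2/\delta_1^2$ such coordinates, and (10) gives
$$
N_G\le C\ell(1+b^2+\|h_G'\|_2^2). \tag{12}
$$
By (8), a selected coordinate in $G$ is either counted in $N_G$ or has $|h'_j|>\delta_1/2$. There are at most $C\ell\|h_G'\|_2^2$ of the second kind. This proves (i) with $\omega_G=\|h_G'\|_2^2$.

*Step 4: proof of (ii).* Call $G$ regular if $\|h_G'\|_2\le\delta/2$. By (9), at most $CTL/\delta^2$ groups are irregular.

Let $G$ be regular. Since $\delta\le\delta_1$, every $j\in G$ with $|S_j|>a^0$ is counted in $N_G$. Hence $n_a(\zeta_G)$ and $n_{a^0}(S_G)$ are both at most $N_G$. By (12), $N_G\le C_1\ell(1+b^2)$ for a constant $C_1$, which we use in (11). Also $N_G\le Cn_0$.

The maximizers defining $\psi_a(\zeta_G)$ and $\psi_{a^0}(S_G)$ can therefore be chosen with $\ell_1$ norm at most $C\sqrt{n_0}$. Evaluating each maximum at the other's maximizer gives
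$$
\big|\{\psi_a(\zeta_G)-b\}-\{\psi_{a^0}(S_G)-b^0\}\big|\le\delta/2+C\eta\sqrt{n_0}<\delta,
$$
because $\eta\sqrt{n_0}\le C\ell^{-3/2}$ and $\delta\ge1/\ell$.

By (8), every regular selected group is counted on the left of (11), and no regular group is counted on the right. Thus at most $C(TL/\delta^2+\ell)$ groups are selected. ∎

### A.5 Proof of Proposition 3.1

Write $\lambda=\lambda_1$.

*Proof of (i).* Let $\hat F$ hold the principal components and put $\eta=p^{-1/2}+\sqrt{\ell/T}$. Lemma A.1(ii) gives $\|U\|_{op}\le C\eta\sqrt{pT}$. Since $\|M_{\hat F}X\|_{op}\le\|U\|_{op}$, we have $\|M_{\hat F}FB^\top\|_{op}\le2\|U\|_{op}$. Hence $\|P_{\hat F}-P_F\|_{op}\le C\eta$, and $A=M_{\hat F}F\gamma$ has $\|A\|_T\le C\eta$.

The $R$th singular value of $X$ is at least $c\sqrt{pT}$, and $\|X^\top\mathcal E\|_\infty\le C\sqrt{T\ell}$. Thus $\|P_{\hat F}\mathcal E\|_T\le C\sqrt{\ell/T}$. The columns of $X$ are bounded in $\|\cdot\|_T$ and $M_FX=M_FU$. So $\tilde X=M_{\hat F}X$ satisfies
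$$
\|\tilde X^\top\mathcal E/T\|_\infty\le\lambda/2,\qquad\|d\|_2\le C(\|\tilde Xd\|_T+\eta\|d\|_1)\ \text{ for all }d.
$$
Let $d$ be the error in the sparse coefficient. Comparing objective values gives
$$
\|\tilde Xd-A\|_T^2+\lambda\|d\|_1\le\|A\|_T^2+4\lambda\sqrt s\,\|d\|_2 .
$$
Since $\eta\sqrt s\to0$, it follows that $\|\tilde Xd-A\|_T^2\le C(\eta^2+s\lambda^2)$. The prediction error is $\tilde Xd-A+P_{\hat F}\mathcal E$, which proves (i).

*Proof of (ii).* Apply Lemma A.3 with singleton groups, $w=v$, $z=\xi$, $\nu=0$ and $w'=0$.

*Proof of (iii), first model.* Take $p=T$, all loadings equal to one, $\gamma=1$, and independent standard normal entries in $U$. The $\xi_j$ are independent with variance $\sigma_\xi^2\asymp1/T$. Choose $t$ with $p\,\mathbb E(\xi_1-t)_+=1$, so that $t/\sigma_\xi\asymp\sqrt\ell$. Put $w_j'=(\xi_j-t)_+$.

For standard normal $Z$ and $x>0$, integrating the Mills ratio bound twice gives $\mathbb E(Z-x)_+^2\le(2/x)\,\mathbb E(Z-x)_+$. Hence $\mathbb E\|w'\|_2^2\le C(T\ell)^{-1/2}$, and $\|w'\|_1\to1$ in probability by Chebyshev's inequality.

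Apply Lemma A.3 with $\lambda=C_0\sqrt{\ell/T}$, $w=w'/\|w'\|_1$, $z_j=\min\{\xi_j,t\}-t+\lambda$ and $\nu=t-\lambda$. W.h.p. $0\le z_j\le\lambda$ for all $j$, and $z^\top w=\lambda\|w\|_1$. Thus $L=O_P((T\ell)^{-1/2})$.

*Proof of (iii), second model.* Take $\beta=0$, $\gamma=1$, independent entries in $U$, and $k=\lceil\sqrt{T/\ell}\rceil$. Use three types of series:

- type I: $T$ series with loading $0$ and idiosyncratic variance $400$;
- type II: $T$ series with loading $1$ and idiosyncratic variance $1$;
- type III: $k$ series with loading $8$ and idiosyncratic variance $1$.

With singleton groups we may set $\lambda_2=0$. Use the notation of Section A.4, so that $\|S\|_\infty\le a^0$, and put $t=2M\|\mathcal E\|_T\sqrt\ell$. W.h.p., $M\sqrt T|\xi_j|\le t$ for all series of types II and III, and $M\sqrt T|\xi_j|\ge5t$ for at least $k$ series of type I.

Suppose that $L\le\epsilon\sqrt{\ell/T}$ with $\epsilon$ small. By (9), fewer than $k$ coordinates have $|h_j|>t/2$. A remaining coordinate of type I gives $a^0\ge4.5t$. A remaining coordinate of type III gives $8|\mu^0|\le a^0+1.5t$. Every remaining coordinate of type II therefore has $|S_j|\le1.5t+|\mu^0|\le a^0/2$ and is not selected.

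So at most $2k$ selected series have a nonzero loading. Lemma 3.1(ii) gives $\|\hat\theta\|_0\le q$. As in (3), we obtain $1\le C\sqrt{kL}\le C\sqrt\epsilon$, a contradiction. ∎

### A.6 Auxiliary lemmas

**Lemma A.1.** *Under Assumptions 1–3, there is $c_1>0$ such that, with $q=\lfloor c_1T/\ell\rfloor$, the following hold w.h.p. for all $d\in\mathbb R^p$ and $a\in\mathbb R^R$.*

*(i) If $\|d\|_0\le q$, then $\|Ud\|_T\le C\|d\|_2$ and $\|d\|_2+\|a\|_2\le C\|Ud+Fa\|_T$.*

*(ii) For arbitrary $d$, both inequalities hold with $C\sqrt{\ell/T}\,\|d\|_1$ added on the right.*

*(iii) $\|\xi\|_\infty\le C\sqrt{\ell/T}$, $\|\xi\|_4^4\le Cp/T^2$ and $\|\xi\|_2^2\le Cp/T$.*

*Proof.* For a fixed unit vector $d$, $\|Ud\|_2^2$ is stochastically smaller than $M\chi^2_T$, and $\|M_FUd\|_2^2$ is stochastically larger than $\chi^2_{T-R}/M$. Thus $c\le\|M_FUd\|_T\le\|Ud\|_T\le C$, except with probability $4e^{-cT}$.

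The $q$-sparse unit vectors have a net of small constant mesh, built support by support, with at most $(Cp)^q$ points. For small $c_1$, a union bound covers the net. Approximation then extends first the upper bound and then the lower bound to all $q$-sparse vectors. Part (i) follows from $\|Ud+Fa\|_T\ge\|M_FUd\|_T$ and $\|Fa\|_T\le\|Ud+Fa\|_T+\|Ud\|_T$.

For (ii), split $d$ into blocks $d^{(1)},d^{(2)},\dots$ of $q$ entries in decreasing absolute value. Then $\sum_{i\ge2}\|d^{(i)}\|_2\le\|d\|_1/\sqrt q$, and we apply (i) to each block.

Part (iii) follows from Gaussian concentration for the coordinates of $\xi$ and for $\|\xi\|_4$, together with $\|\xi\|_2^2\le\sqrt p\,\|\xi\|_4^2$. ∎

**Lemma A.2.** *Let $\zeta\sim N(m,I_k)$ with $k\le p\le T^M$, and let $a,b\ge0$. Uniformly in $m,a,b$:*

*(i) If $0<\delta\le(k+\ell)^{-1/2}$, then*
$$
P(\psi_a(\zeta)\ge b-\delta)\le C\,P(\psi_a(\zeta)\ge b+\delta)+1/p .
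$$

*(ii) If $\delta=1/\ell$, the same bound holds for $P\big(\psi_a(\zeta)\ge b-\delta,\ n_a(\zeta)\le C_1\ell(1+b^2)\big)$, with $C$ depending also on $C_1$.*

*Proof.* Let $u(x)$ be a measurable maximizer in the definition of $\psi_a(x)$, with at most $\max\{n_a(x),1\}$ nonzero entries. Put $H(x)=x+2\delta u(x)$. Then $\psi_a(H(x))\ge\psi_a(x)+2\delta$.

The vector $u(x)$ is a subgradient of the convex function $\psi_a$, so $\|H(x)-H(x')\|_2\ge\|x-x'\|_2$. Hence $H$ is injective and does not decrease Lebesgue measure. The density of $\zeta$ at $H(x)$ equals its density at $x$ times $\exp\{-2\delta u(x)^\top(x-m)-2\delta^2\}$. Therefore, for $\delta\le1$ and any constant $C_2$,
$$
P\big(\psi_a(\zeta)\ge b-\delta,\ \delta\,u(\zeta)^\top(\zeta-m)\le C_2\big)\le e^{2C_2+2}\,P(\psi_a(\zeta)\ge b+\delta). \tag{13}
$$
Except with probability $1/p$, we have $\|\zeta-m\|_2\le C\sqrt{k+\ell}$ and $\|\zeta-m\|_\infty\le C\sqrt\ell$. The first bound and (13) prove (i). The second proves (ii) when $b\le4$, since then $\|u(\zeta)\|_1\le C\sqrt\ell$ on the event considered.

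Now let $b>4$. It suffices to bound the part of the event on which $|\psi_a(\zeta)-b|\le\delta$. Condition on the set of coordinates with $|\zeta_j|>a$, on their signs, and on the direction of $(|\zeta|-a)_+$. Suppose that this set has $n$ elements, with $1\le n\le C_1\ell(1+b^2)$. In polar coordinates, the conditional density of $\psi_a(\zeta)$ is
$$
\varphi(t)\propto t^{n-1}e^{-t^2/2-\alpha t},\qquad t>0,
$$
for some $\alpha\in\mathbb R$. For $t\ge b-2\ge b/2$, we have $-C_4\ell\le(\log\varphi)''(t)\le0$, where $C_4$ depends only on $C_1$. There are two cases.

- If $(\log\varphi)'(b)\ge-(M+2C_4)\ell$, then $(\log\varphi)'\ge-C\ell$ on $[b-\delta,b+3\delta]$. Thus $\varphi(t)\le C\varphi(t+2\delta)$ for $|t-b|\le\delta$.
- Otherwise $(\log\varphi)'\le-M\ell$ on $[b-2,\infty)$. Thus $\varphi(t)\le T^{-M}\varphi(t-1)$ for $|t-b|\le\delta$.

Integrating over $|t-b|\le\delta$, and then over the conditioning variables, proves (ii). ∎

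**Lemma A.3.** *Work on the event of Lemma A.1. Consider (2) with $\lambda_1=0$ and $\lambda_2=\lambda$, where*
$$
\lambda^2\ge\max\{G^*,\ell\}/T,\qquad s\ell\lambda^2=o(1),\qquad\max_G\|\xi_G\|_2\le\lambda/2 .
$$
*Let $w$ satisfy $B^\top w=\gamma$, $\|w\|_1\le C$, $\|w\|_2^2\le1/\ell$ and $\lambda\|w\|_{2,1}\le C\sqrt{\ell/T}$. Suppose that $\xi=z+B\nu+w'$, with $\max_G\|z_G\|_2\le\lambda$ and $\|\nu\|_2\le C\lambda$. These vectors may depend on the data. Then, for every $s$-sparse $\beta$,*
$$
L\le C\big\{s\lambda^2+\|w\|_2^2+\|w'\|_2^2+\ell^2/T+(\lambda\|w\|_{2,1}-z^\top w)\big\}.
$$

*Proof.* The vector $\theta^0=\beta+w$ has loss $L_0=\|Uw\|_T^2\le C(\|w\|_2^2+\ell/T)$. Put $d=\hat\theta-\theta^0$ and $\Delta=\|d\|_2+\|B^\top d\|_2$. Comparing objective values and using $\|F^\top\mathcal E\|_2/T\le M\lambda$ gives
$$
L/2\le L_0/2+M\lambda\Delta+\xi^\top d+\lambda\|\theta^0\|_{2,1}-\lambda\|\hat\theta\|_{2,1}. \tag{14}
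$$

We first bound $\Delta$. We have $\xi^\top d\le\lambda\|d\|_{2,1}/2$. The difference $\|\theta_G^0\|_2-\|\hat\theta_G\|_2$ is at most $2\|w_G\|_2-\|d_G\|_2$ when $\beta_G=0$. It is at most $\|d_G\|_2$ for the other groups, of which there are at most $s$. Hence (14) gives
$$
\lambda\|d\|_{2,1}\le C\big(L_0+\lambda\sqrt s\,\Delta+\sqrt{\ell/T}\big).
$$
Also $\sqrt{\ell/T}\,\|d\|_1\le\sqrt\ell\,\lambda\|d\|_{2,1}$ and $\|Xd\|_T\le\sqrt L+\sqrt{L_0}$. Since $s\ell\lambda^2=o(1)$ and $\ell L_0\le C$, Lemma A.1(ii) yields
$$
\Delta\le C\big(\sqrt L+\sqrt{L_0}+\ell/\sqrt T\big). \tag{15}
$$

Next, substitute $\xi=z+B\nu+w'$ in (14). Each function $Q_G(x)=\lambda\|x\|_2-z_G^\top x$ is nonnegative and $2\lambda$-Lipschitz. Use nonnegativity where $\beta_G=0$ and the Lipschitz bound elsewhere to obtain
$$
\sum_G\{Q_G(\theta^0_G)-Q_G(\hat\theta_G)\}\le\sum_GQ_G(w_G)+2\lambda\sqrt s\,\|d\|_2 .
$$
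Therefore
$$
L\le L_0+C(\lambda\sqrt s+\|w'\|_2)\Delta+2(\lambda\|w\|_{2,1}-z^\top w).
$$
Insert (15) and solve the resulting quadratic inequality in $\sqrt L$. ∎

### A.7 Pre-existing results

The first two facts are in Boucheron, Lugosi and Massart (2013, Theorems 2.10 and 5.6). The third is in Vershynin (2018, Corollary 4.2.13).

1. *Bernstein's inequality.* For independent $V_i\in[0,b]$ and $x>0$, with probability at least $1-2e^{-x}$, $|\sum_i(V_i-\mathbb EV_i)|\le(2x\sum_i\mathbb EV_i^2)^{1/2}+bx$.
2. *Gaussian concentration.* If $Z$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then $P(|f(Z)-\mathbb Ef(Z)|>t)\le2e^{-t^2/2}$.
3. *Nets.* For $0<\epsilon\le1$, the unit sphere of $\mathbb R^q$ has an $\epsilon$-net with at most $(3/\epsilon)^q$ points.
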